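# When a Small Evidence Gap Guarantees Accurate Posterior Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational approximations to high-dimensional posteriors are usually poor as distributions, yet their marginal summaries are often accurate. For a strongly log-concave posterior this follows from a transport inequality, but for a general multimodal target the Kullback–Leibler (KL) divergence does not control such summaries. We prove that well-specified Bayesian posteriors need no condition on their shape. Consider nonlinear regression with Gaussian noise, where the prior on the signal has dimension-free concentration and total variance of order $d$. Then every approximation with expected KL divergence $o(d)$ has asymptotically correct signal means if and only if the Bayes risk has no jump at the given noise level. In that case entire marginal distributions are also correct, on average over coordinates. Averaged over noise levels, the squared error per coordinate is at most of the order of the *cube root* of the divergence per coordinate, and this exponent is optimal. We give an analogue for binary classification. As a consequence, short Markov chains estimate the error of a variational approximation from both sides once their divergence is $o(d)$, with no mixing or monotonicity assumption.

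## 1 INTRODUCTION

Variational inference (VI) minimizes a KL divergence to the posterior, but its output is used through means, variances, quantiles and predictions. In high dimensions the minimized divergence is typically large even when these summaries are accurate.

Wang, Kasprzak and Huggins (2023) built a diagnostic, TADDAA, on this observation. It starts many short Markov chains at the approximation and measures how far each summary moves. The displacement is a lower bound on the error provided that the error of that summary decreases monotonically and keeps its sign. They identify failure of this condition, and multimodality, as limitations.

The KL divergence, unlike the error of a summary, decreases under every valid Markov kernel. So both the success of VI and the validity of short-chain diagnostics lead to one question. *Does a divergence that is large, but small relative to the dimension, force the marginals of a multimodal posterior to be accurate?*

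For arbitrary targets it does not. Discarding one of two equally weighted modes costs only $\log 2$, and Huggins et al. (2020) give further counterexamples. Positive results use strong log-concavity (Otto and Villani, 2000; Lacker et al., 2024), a sample size much larger than the dimension (Kasprzak et al., 2022; Katsevich and Rigollet, 2024), symmetry (Marks et al., 2026), or a mean-field problem with a well-separated optimizer (Mukherjee and Sen, 2022). Contraction rates (Alquier and Ridgway, 2020) do not identify the marginals when posterior uncertainty persists.

For well-specified models, posterior covariances are small at most noise levels (Montanari, 2008; Barbier, 2021). Such second-moment bounds do not control regions of nearly exponentially small posterior mass. Exponential bounds are available for particular solvable models (El Alaoui et al., 2020). The identity of Verdú (2010) relates KL divergence to estimation error, but requires the approximations at all noise levels to come from one wrong prior.

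In this paper we show that, for a well-specified model with a concentrated prior, the only obstruction is a jump in the Bayes risk, also called a first-order phase transition. The approximation can depend on the data in any way, and the posterior can have any number of modes. The main step is a stability result: a low-energy perturbation of the observations cannot create a sudden drop in the risk curve. The proof uses the observation process of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). It can be viewed as a second-order counterpart of the Wasserstein continuity of entropy of Polyanskiy and Wu (2016).

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive universal constants. Expectations include the randomness of the data.

**Model.** Except in Section 3.3, we consider
$$
\theta\sim\Pi,\qquad y=s(\theta)+\lambda^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,I_n),
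$$
with $\theta$ in a standard Borel space. The *signal* $s(\theta)\in\mathbb R^n$ has law $\rho$ and total variance $v=\mathbb E|s(\theta)-\mathbb Es(\theta)|^2\in(0,\infty)$. We write $\pi_y$ for the posterior and $\pi_y(s)$ for the posterior mean of the signal.

**Approximations.** An approximation is any Markov kernel $y\mapsto\hat\pi_y$. This includes randomized algorithms, since a data coordinate with zero signal can serve as the random seed. Define
$$
K=\mathbb E\,\mathrm{KL}(\hat\pi_y\,\|\,\pi_y),\qquad \mathcal E=\mathbb E\,|\hat\pi_y(s)-\pi_y(s)|^2 .
$$
We call $K$ the *evidence gap*. It is the expected difference between the log marginal likelihood and the evidence lower bound (ELBO).

The data-averaged approximation $\bar\pi=\mathbb E\hat\pi_y$ is familiar from simulation-based calibration (Talts et al., 2018). By data processing, $\mathrm{KL}(\bar\pi\|\Pi)\le K$. Let $W$ be the 2-Wasserstein distance between the laws of the signal under $\bar\pi$ and under $\Pi$.

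**Bayes risk.** The risk $R(\lambda)=\mathbb E|s(\theta)-\pi_y(s)|^2$ is non-increasing and lies in $[0,v]$. Its drop across a window around $\lambda$ is
$$
\Delta_\delta(\lambda)=R((1-\delta)\lambda)-R((1+\delta)\lambda).
$$
For a sequence of models indexed by $d$, with $v=O(d)$, call $\lambda$ *regular* if
$$
\lim_{\delta\to0}\limsup_{d\to\infty}\Delta_\delta(\lambda)/d=0.
$$
If $R/d$ converges pointwise, as it always does along a subsequence, then all but countably many $\lambda$ are regular.

## 3 A TARGETED ERROR BOUND

Draw $X\sim\hat\pi_y$ and regard $X$ as the true parameter. If $K$ is small relative to the dimension, then $y$ is a slightly perturbed noisy observation of $s(X)$, and $\hat\pi_y(s)$ is the exact conditional mean in this new experiment. We will show that the risk curve of the new experiment is nearly flat wherever $R$ is. Its conditional mean therefore barely changes when a little noise is added to $y$. After that noise is added, the two experiments have nearly the same conditional mean. This gives the following bound, which needs no further assumption on the prior or the posterior.

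**Theorem 1.** *For every model, every $\lambda>0$ and every $\delta\in(0,1/2]$, the following hold.*

*(a) Every approximation with $K,W<\infty$ satisfies*
$$
\mathcal E\le C\left\{\Delta_\delta(\lambda)+\delta v+\frac{K/\lambda+W^2}{\delta^2}\right\}.\tag{1}
$$

*(b) Some approximation has $W=0$, $K\le\delta\lambda v$ and $\mathcal E\ge\Delta_\delta(\lambda)/2$.*

All proofs are in Appendix B. To control $W$, it is enough that the *prior* is concentrated.

**Condition 1.** *Every probability measure $\rho'$ satisfies $W_2^2(\rho',\rho)\le2\sigma^2\,\mathrm{KL}(\rho'\|\rho)$.*

Condition 1 gives $W^2\le 2\sigma^2K$. It holds when $\Pi$ is standard Gaussian and $s$ is $\sigma$-Lipschitz (Talagrand, 1996). More generally, it holds for Lipschitz signals whenever the prior satisfies a log-Sobolev inequality (Otto and Villani, 2000).

**Corollary 2.** *Assume Condition 1.*

*(a) Choose any approximation for each $\lambda\in[\lambda_0,e\lambda_0]$, and let bars denote averages with $\log\lambda$ uniform on this range. Then*
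$$
\frac{\bar{\mathcal E}}{v}\le C(\kappa^{1/3}+\kappa),\qquad \kappa=\Big(\sigma^2+\frac1{\lambda_0}\Big)\frac{\bar K}{v}.\tag{2}
$$

*(b) Consider a sequence of models with fixed $\lambda$, bounded $\sigma$ and $v=O(d)$. Every sequence of approximations with $K=o(d)$ has $\mathcal E=o(d)$ if and only if $\lambda$ is regular.*

**Remark.** The restriction to the signal is necessary. In a model invariant under $\theta\mapsto-\theta$, conditioning on a half-space costs $\log2$ and can change the mean of $\theta$ completely. Section 4.1 treats identifiable parameters.

Four questions remain:

1. **Other summaries.** Are entire marginal distributions accurate? (Section 3.1)
2. **Optimality.** Can the cube root, or the dependence on $W$, be removed? (Section 3.2)
3. **Other likelihoods.** Is Gaussian noise essential? (Section 3.3)
4. **Diagnostics.** What do the bounds imply for short chains? (Section 3.4)

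### 3.1 Variances and Quantiles

Let $\hat\pi_{y,i}$ and $\pi_{y,i}$ be the laws of the coordinate $s_i$ under $\hat\pi_y$ and $\pi_y$.

**Theorem 3.** *Consider a sequence of models with $n\ge d$, $v=O(d)$ and a fixed regular $\lambda$. If $K+W^2=o(d)$, then*
$$
\frac1d\sum_{i=1}^d\mathbb E\,W_1(\hat\pi_{y,i},\pi_{y,i})\longrightarrow0 .
$$

The distance $W_1$ is the $L^1$ distance between quantile functions. For bounded signals it also controls the difference between variances.

### 3.2 Optimality

For strongly log-concave posteriors, the error is linear in the evidence gap. Without log-concavity the exponent is exactly $1/3$.

**Theorem 4.** *(a) For every integer $J\ge4$ there is a model satisfying Condition 1 with $\sigma\le C$ and the following property. For every $\lambda\in[1,e]$, some approximation has $K\le CJ^{-3}v$ and $\mathcal E\ge cJ^{-1}v$.*

*(b) There is a sequence of models and approximations with $\lambda=1$, $K+\Delta_{1/2}(1)=o(v)$ and $\mathcal E\ge cv$.*

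Part (b) shows that $W$ cannot be dropped from (1). Its prior is concentrated given one scalar hyperparameter.

### 3.3 Classification

Let the covariates $z_1,z_2,\dots$ be i.i.d. and independent of $\theta\in\mathbb R^d$. Given these, let $y_k\sim\mathrm{Bern}(s(\theta,z_k))$ independently. Write $\mathcal D_k=(z_j,y_j)_{j\le k}$, and let $p_k(z)$ be the posterior predictive probability given $\mathcal D_k$.

The sample size now plays the role of $\lambda$. The risk is the non-increasing learning curve $\ell_k=H(y_{k+1}\mid z_{k+1},\mathcal D_k)\in[0,\log2]$. For an approximation to the posterior given $\mathcal D_n$, let $K$ be its evidence gap and $\hat p$ its predictive probability. Let $h$ denote binary entropy.

**Theorem 5.** *Suppose that $\Pi$ satisfies the inequality in Condition 1. Suppose also that $\theta\mapsto(s(\theta,z_k))_{k\le2n}$ has a Lipschitz constant $L(z_{1:2n})$ with $\mathbb EL^2\le L_0^2$. If $\eta=(1+2\sigma L_0)\sqrt{K/(2n)}\le1/2$, then for $1\le m\le n$,*
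$$
\mathbb E\{\hat p(z_{n+1})-p_n(z_{n+1})\}^2\le C\Big\{\ell_{n-m}-\ell_{n+m}+\frac nm\,h(\eta)\Big\}.
$$

The average of $\ell_{n-m}-\ell_{n+m}$ over $n\in[n_0,2n_0]$ is at most $Cm/n_0$. Hence, when $\sigma L_0$ is bounded, a vanishing gap per observation gives correct predictions at most sample sizes.

### 3.4 Short Chains and a Reliability Check

Start $N$ independent chains from $\hat\pi^{(0)}_y$, using any $\pi_y$-invariant kernels. The kernels may change with the iteration and may be tuned on a separate pilot run. Let $K_T$ be the evidence gap of the law of a chain after $T$ iterations, and define $\kappa_T$ as in (2). The true error vector and the observed displacement are
$$
\varepsilon^{(0)}=\hat\pi_y^{(0)}(s)-\pi_y(s),\qquad \hat\varepsilon=\hat\pi_y^{(0)}(s)-\frac1N\sum_{j=1}^N s(X_j^{(T)}).
$$

**Corollary 6.** *Under Condition 1, $\kappa_T$ is non-increasing in $T$. Averaged over $\lambda$ as in Corollary 2,*
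$$
\mathbb E|\hat\varepsilon-\varepsilon^{(0)}|^2\le Cv\,(\kappa_T^{1/3}+\kappa_T+N^{-1}).
$$

Thus the monotonicity condition of Wang et al. (2023) can be replaced by a monotone envelope, and the conclusion becomes two-sided. The chains need to reduce the divergence only to $o(d)$.

The terms in (1) can also be bounded by simulation. Let $I(\lambda)$ be the mutual information between $\theta$ and $y$. For an approximation with a tractable ELBO and any tractable kernel $r_y$, set
$$
I^+=\mathbb E\{\log p(y\mid\theta)-\mathrm{ELBO}\},\qquad I^-=\mathbb E\log\frac{dr_y}{d\Pi}(\theta).
$$
Then $I^-\le I$ and $I^+=I+K$. These bounds are standard (Barber and Agakov, 2003), and Grosse et al. (2016) give annealed versions. Since $I'=R/2$,
$$
K\le I^+(\lambda)-I^-(\lambda),\qquad
\Delta_\delta(\lambda)\le\frac{2}{\delta\lambda}\big\{2I^+(\lambda)-I^-((1-2\delta)\lambda)-I^-((1+2\delta)\lambda)\big\}.
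$$

## 4 EXAMPLES

In this section $\lambda$ is regular, $v=O(d)$, and $\sigma$ is bounded.

### 4.1 Regression and Neural Networks

Let $s(\theta)=Z\theta$ with $\|Z\|_{\rm op}$ bounded. Give the coefficients independent copies of a fixed finite mixture of nondegenerate Gaussians, such as a continuous spike-and-slab prior. Then Condition 1 holds, however far the posterior is from log-concave.

Suppose also that $Z^\top Z\succeq aI$ for a fixed $a>0$. After padding with zeros and rotating, the signal becomes $(\sqrt a\,\theta,(Z^\top Z-aI)^{1/2}\theta,0)$. Theorem 3 then applies to the coefficients themselves.

Discrete priors are covered through (1). For any product prior on $[-1,1]^d$, Marton's inequality gives $W^2\le4\|Z\|_{\rm op}^2\sqrt{dK/2}$, so $K=o(d)$ still suffices.

Finally, consider the network $s_k(\theta)=\sum_jc_j\tanh(\alpha_j^\top z_k)$, with standard Gaussian weights $\alpha_j$ and a fixed vector $c$ of output weights. Condition 1 holds at every width, with $\sigma=|c|\,\|Z\|_{\rm op}$.

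### 4.2 Chains Trapped in One Mode

Conditioning $\pi_y$ on a data-dependent event of posterior probability at least $e^{-G}$ gives $K\le G$. So every region of mass $e^{-o(d)}$ has asymptotically the same signal marginals as the whole posterior.

Suppose that each $\pi_y$ is a mixture with weights at least $e^{-G}$, and that each component satisfies $\mathrm{KL}\le(a/2)\,\mathrm{FI}$, where FI is relative Fisher information. Decomposing the entropy over the components gives $\mathrm{KL}\le(a/2)\,\mathrm{FI}+G$ for $\pi_y$. Along the Langevin diffusion, therefore,
$$
K_t\le G+e^{-2t/a}K_0 .
$$
If $a$ is bounded, $G=o(d)$ and $K_0=O(d)$, any fixed accuracy per coordinate is reached in a time independent of $d$, for all large $d$. This holds even if the chains never move between modes.

### 4.3 Perturbed Likelihoods and Data

An approximate log likelihood with uniform error $o(d)$ gives $K=o(d)$, and hence correct marginals.

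Suppose instead that an adversary replaces $y$ by $y+g(y)$, where $|g|\le r$. The symmetrized KL divergence between the two posteriors is $\lambda\langle g,\pi_{y+g}(s)-\pi_y(s)\rangle$, so $K\le\lambda r\sqrt{\mathcal E}$. The error is finite by (3) below. Substituting in (1) shows that $r=o(\sqrt d)$ implies $\mathcal E=o(d)$.

## 5 CONCLUSION AND LIMITATIONS

In well-specified models, concentration of the prior can replace log-concavity of the posterior as the link between the ELBO and marginal summaries. The price is a cube root, together with exceptional noise levels at first-order phase transitions. Both are unavoidable.

The guarantees average over coordinates and over data drawn from the model, so they do not certify one prescribed coordinate on an arbitrary dataset. They do not assert that an efficient algorithm attains a small gap. Nor do they explain cases in which means are accurate despite a gap of order $d$. Hierarchical priors require separate control of $W$. We have not optimized the constants, and we do not know the optimal exponent for classification.

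# Supplementary Materials

## A STANDARD RESULTS

**(A1) Entropy of a drift** (Föllmer, 1985; Lehec, 2013). Let $B$ be a Brownian motion in a filtration $(\mathcal F_t)$, and let $u$ be progressively measurable. The law of $B+\int_0^\cdot u$ given $\mathcal F_0$ has expected KL divergence at most $\frac12\mathbb E\int|u_t|^2dt$ from Wiener measure.

**(A2) Föllmer's drift** (same sources). Suppose the law of a path $w$ has density $f(w_1)$ with respect to Wiener measure, with finite KL divergence. For $t<1$, the density of $w_t$ relative to $\mathcal N(0,tI)$ is $f_t(x)=\mathbb Ef(x+\sqrt{1-t}\,\xi)$. Set $b_t=\nabla\log f_t(w_t)$ for $t<1$, and $b_t=0$ afterwards. Then $w-\int_0^\cdot b$ is a Brownian motion in the filtration of $w$, and the divergence equals $\frac12\mathbb E\int|b_t|^2dt$.

**(A3) Gaussian observations** (Liptser and Shiryaev, 2001; Guo et al., 2005). Let $Y_t=tA+B_t$, with $A$ square integrable and independent of $B$. Then $Y_t-\int_0^t\mathbb E[A\mid Y_r]\,dr$ is a Brownian motion in the filtration of $Y$. Moreover, $\frac{d}{dt}I(A;Y_t)=\frac12\mathbb E|A-\mathbb E[A\mid Y_t]|^2$.

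**(A4) Transport inequalities** (Talagrand, 1996; Marton, 1986). The standard Gaussian satisfies Condition 1 with $\sigma=1$. Any law can be coupled with a product law on $N$ coordinates so that the expected number of disagreements is at most $\sqrt{N\,\mathrm{KL}/2}$, where KL is its divergence from the product law.

## B PROOFS

For a random vector, write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

In Sections B.1, B.2 and B.4 we center the signal and take $\lambda=1$. This loses no generality: replacing $s$ by $\sqrt\lambda\,s$ multiplies $\mathcal E$, $v$, $\Delta_\delta$ and $W^2$ by $\lambda$, and leaves $K$ unchanged. For $t>0$ define
$$
F_t(z)=\log\int e^{\langle x,z\rangle-t|x|^2/2}\rho(dx),\qquad m_t(z)=\nabla F_t(z).
$$
If $A\sim\rho$ and $Y_t=tA+B_t$, then $m_t(Y_t)=\mathbb E[A\mid Y_{[0,t]}]$, and its mean squared error is $R(t)$.

The likelihood is a decreasing function of $|x-z/t|$, so the posterior mean of this distance is at most its prior mean. Hence
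$$
|m_t(z)|\le\sqrt v+2|z|/t.\tag{3}
$$

### B.1 Proof of Theorem 1

The theorem follows from the next proposition, which we prove in Section B.2.

**Proposition 7.** *On a filtered probability space, let $A\sim\rho$ be $\mathcal F_0$-measurable and let $B$ be a Brownian motion. Let $u$ be progressively measurable with $\mathcal U=\mathbb E\int_0^2|u_t|^2dt<\infty$. Set*
$$
Y_t=tA+B_t+\int_0^tu_r\,dr,\qquad\mu_t=\mathbb E[A\mid Y_{[0,t]}].
$$
*Then, for $\delta\in(0,1/2]$,*
$$
\int_{1/2}^{3/2}\|\mu_t-m_t(Y_t)\|^2dt\le4\,\mathcal U,\tag{4}
$$
$$
\|\mu_{1+\delta/2}-\mu_{1-\delta/2}\|^2\le4\Delta_\delta+456\,(\delta v+\mathcal U/\delta^2).\tag{5}
$$

**Part (a).** Draw $y$ from the model and $X\sim\hat\pi_y$, and put $S=s(X)$. On $[0,1]$, let $Y$ be a Brownian bridge from $0$ to $y$. For $t>1$, let $Y_t=y+(t-1)S+B'_{t-1}$. The bridge noise and the Brownian motion $B'$ are independent of each other and of $(S,y)$.

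The law of $(X,y)$ has divergence $K$ from that of $(\theta,y)$. By data processing and the chain rule,
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y\mid S)\,\|\,\mathcal N(S,I)\big)\le K.
$$
Given $S$, the path $Y_t-tS$ has the form required in (A2). Therefore
$$
Y_t=tS+B_t+\int_0^tb_r\,dr,\qquad\mathbb E\int|b_t|^2dt\le2K,\tag{6}
$$
where $B$ is a Brownian motion in the filtration generated by $S$ and $Y$.

Now adjoin $A\sim\rho$ with $\|A-S\|=W$, conditionally independent of $Y$ given $S$. Then $B$ remains a Brownian motion when $A$ is added to $\mathcal F_0$. Proposition 7 applies with $u=S-A+b$, and
$$
\mathcal U\le4(W^2+K).
$$

We have $\mathbb E[S\mid Y_{[0,1]}]=\hat\pi_y(s)$, so $\|\hat\pi_y(s)-\mu_1\|\le W$. By (4), there is $t\in[1-\delta/2,1]$ with $\|\mu_t-m_t(Y_t)\|^2\le8\,\mathcal U/\delta$.

Since $y$ comes from the model, $Y_{[0,1]}$ has exactly the law of the unperturbed observation process. Hence $\|m_t(Y_t)-\pi_y(s)\|^2=R(t)-R(1)\le\Delta_\delta$. The triangle inequality gives
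$$
\sqrt{\mathcal E}\le W+\|\mu_1-\mu_t\|+\sqrt{8\,\mathcal U/\delta}+\sqrt{\Delta_\delta}.
$$
Because $\mu$ is a martingale, (5) bounds $\|\mu_1-\mu_t\|^2$. This proves (1).

**Part (b).** Construct $Y$ as above with $\hat\pi_y=\pi_y$, so that the whole path has the unperturbed law. Let $\pi^t$ be the posterior given $Y_t$, so $\pi^1=\pi_y$. Both $\pi^{1+\delta}$ and $\pi^{1-\delta}$ are randomized approximations with $W=0$. Their errors are $R(1)-R(1+\delta)$ and $R(1-\delta)-R(1)$, which sum to $\Delta_\delta$.

For $r<t$, the log density of $\pi^t$ relative to $\pi^r$ is $\langle s,Y_t-Y_r\rangle-(t-r)|s|^2/2$ plus a normalizing term. Thus
$$
\mathbb E\{\mathrm{KL}(\pi^t\|\pi^r)+\mathrm{KL}(\pi^r\|\pi^t)\}
=\mathbb E\langle m_t(Y_t)-m_r(Y_r),Y_t-Y_r\rangle=(t-r)R(r).
$$
Both approximations therefore have $K\le\delta v$. ∎

### B.2 Proof of Proposition 7

Let $U_t=\int_0^tu_r\,dr$. For $\tau\in[0,1]$ define
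$$
Y^\tau_t=tA+B_t+\tau U_t,\qquad\mu_t^\tau=\mathbb E[A\mid Y^\tau_{[0,t]}],\qquad r_t^\tau=\mu_t^\tau-m_t(Y_t^\tau).
$$
The function $R_\tau(t)=\|A-\mu^\tau_t\|^2$ is non-increasing and at most $v$, and $R_0=R$. We omit the superscript $\tau$ where it is clear, and abbreviate $m_t(Y_t^\tau)$ to $m_t$.

**Step 1: comparing the two filters.** By (A1) and data processing, $\mathrm{KL}(\mathrm{Law}(Y^\tau)\|\mathrm{Law}(Y^0))\le\mathcal U/2$.

Let $\phi$ be a bounded simple predictable functional of the observed path, supported on $[1/2,3/2]$. By (A3),
$$
\exp\Big\{\int\langle\phi_t,dY_t-m_t\,dt\rangle-\tfrac12\int|\phi_t|^2dt\Big\}
$$
has mean one under the law of $Y^0$. The Donsker–Varadhan inequality gives
$$
\mathbb E\int\big\{\langle\phi_t,r_t+\tau u_t\rangle-\tfrac12|\phi_t|^2\big\}dt\le\mathcal U/2,
$$
where we replaced $A$ by $\mu_t$ because $\phi_t$ depends only on the observed past.

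By density, this extends to all square-integrable processes adapted to $Y^\tau$. Let $\|\cdot\|_*$ be the norm in $L^2([1/2,3/2]\times\Omega)$. If $\mathcal U>0$ and $r\neq0$, the choice $\phi=\sqrt{\mathcal U}\,r/\|r\|_*$ gives $\sqrt{\mathcal U}\|r\|_*\le2\,\mathcal U$. If $\mathcal U=0$, then $r=0$. In all cases
$$
\|r^\tau\|_*^2\le4\,\mathcal U,\tag{7}
$$
and $\tau=1$ gives (4).

**Step 2: a smoothed drop.** From now on, time integrals run over $[1-\delta,1+\delta]$. Let $\omega(t)=\{1-(t-1)^2/\delta^2\}^2$. Both $\omega$ and $\omega'$ vanish at the endpoints, and
$$
|\omega'|\le2/\delta,\qquad(\omega')^2\le16\,\omega/\delta^2,\qquad|\omega''|\le8/\delta^2.
$$
Define
$$
D_\tau^2=\int\omega\,d(-R_\tau)=\int\omega'R_\tau\,dt.
$$
Then $D_0^2\le\Delta_\delta$, and $D=\sup_\tau D_\tau\le\sqrt v$ is finite.

The martingale property gives $\mathbb E\langle A-\mu_t,A-\mu_{t'}\rangle=R_\tau(t\vee t')$. Consequently
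$$
\Big\|\int\omega''(t)(A-\mu_t)\,dt\Big\|^2=2\int\omega''\omega'R_\tau\,dt=\int(\omega')^2\,d(-R_\tau)\le\frac{16D_\tau^2}{\delta^2}.\tag{8}
$$
The bound involves $D_\tau^2$ in place of $v$, which is what produces the cube root.

**Step 3: expressing the drop through a log likelihood ratio.** Define
$$
g(\tau,t)=\mathbb E\big[\langle A,Y_t^\tau\rangle-t|A|^2/2-F_t(Y_t^\tau)\big],\qquad\Psi(\tau)=-\int\omega''(t)\,g(\tau,t)\,dt.
$$
The function $e^{F_t(z)}$ solves the backward heat equation. Itô's formula therefore gives $dF_t(Y_t)=\langle m_t,dY_t\rangle-\frac12|m_t|^2dt$. By (3), the stochastic integral has mean zero, and we may differentiate in $\tau$ under the expectation. Hence, for almost every $t$,
$$
\partial_tg=\tfrac12\|A-m_t\|^2+\tau\,\mathbb E\langle A-m_t,u_t\rangle,\qquad\partial_\tau g=\mathbb E\langle A-m_t,U_t\rangle.
$$

Put $M=\delta v+\mathcal U/\delta^2$. Then $\sqrt{v\,\mathcal U/\delta}\le M/2$ and $\mathcal U/\delta\le M/2$.

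We have the orthogonal decomposition $A-m_t=(A-\mu_t)+r_t$. Integrating by parts in $t$ gives
$$
\Psi(\tau)-\tfrac12D_\tau^2=\int\omega'\big\{\tfrac12\|r_t\|^2+\tau\,\mathbb E\langle A-\mu_t+r_t,u_t\rangle\big\}dt.
$$
This vanishes at $\tau=0$. In general, (7) and the Cauchy–Schwarz inequality give
$$
\big|\Psi(\tau)-\tfrac12D_\tau^2\big|\le\frac2\delta\big\{2\,\mathcal U+\sqrt{2\delta v\,\mathcal U}+2\,\mathcal U\big\}\le6M.\tag{9}
$$

**Step 4: interpolating in $\tau$.** Split the derivative as
$$
-\Psi'(\tau)=\mathbb E\Big\langle\int\omega''(A-\mu_t)dt,\,U_{1-\delta}\Big\rangle
+\int\omega''\,\mathbb E\langle A-\mu_t,U_t-U_{1-\delta}\rangle dt
+\int\omega''\,\mathbb E\langle r_t,U_t\rangle dt.
$$
We have $\|U_{1-\delta}\|^2\le\mathcal U$, $\|U_t-U_{1-\delta}\|^2\le2\delta\,\mathcal U$ and $\|U_t\|^2\le2\,\mathcal U$. In absolute value, the three terms are bounded as follows:

- The first is at most $4D\sqrt{\mathcal U}/\delta\le4D\sqrt M$, by (8).
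- The second is at most $16\sqrt{2v\,\mathcal U/\delta}\le12M$.
- The third is at most $32\,\mathcal U\delta^{-3/2}\le23M$, by (7).

Integrating in $\tau$ and using (9), we obtain
$$
\tfrac12D^2\le\tfrac12\Delta_\delta+4D\sqrt M+41M\le\tfrac12\Delta_\delta+\tfrac14D^2+57M.
$$
Thus $D^2\le2\Delta_\delta+228M$. Finally, $\omega\ge1/2$ on $[1-\delta/2,1+\delta/2]$. The left side of (5) equals $R_1(1-\delta/2)-R_1(1+\delta/2)$, so it is at most $2D^2$. ∎

### B.3 Proofs of Corollaries 2 and 6

By monotonicity of $R$ and Fubini's theorem,
$$
\int_0^\infty\Delta_\delta(\lambda)\frac{d\lambda}{\lambda}\le v\log\frac{1+\delta}{1-\delta}\le3\delta v.
$$
Averaging (1) and using $W^2\le2\sigma^2K$ gives $\bar{\mathcal E}/v\le C(\delta+\kappa/\delta^2)$. Taking $\delta=\min(\kappa^{1/3},1/2)$ proves Corollary 2(a); the case $\kappa=0$ is trivial.

For part (b), suppose $\lambda$ is regular. In (1), divide by $d$, let $d\to\infty$, and then let $\delta\to0$. If $\lambda$ is not regular, there are $\delta_d\to0$ with $\limsup\Delta_{\delta_d}/d>0$, and Theorem 1(b) supplies a counterexample.

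For Corollary 6, $K_T$ is non-increasing by data processing. Given $y$, the squared error of $\hat\varepsilon$ splits into squared bias and variance. Corollary 2(a) bounds the former. The latter has expectation at most $2(v+2\sigma^2K_T)/N$. ∎

### B.4 Proof of Theorem 3

We use a leave-one-out, or cavity, argument: the posterior mean, as a function of one observation, determines the corresponding marginal.

For a law $a$ on $\mathbb R$, write $a^z(dx)\propto e^{xz-tx^2/2}a(dx)$. Let $d_{\rm BL}$ be the distance defined by 1-Lipschitz test functions with values in $[0,1]$.

**Lemma 8.** *Fix $\eta>0$, $V<\infty$ and a compact interval $\mathcal T\subset(0,\infty)$. There is $C_\eta<\infty$ with the following property. Let $t\in\mathcal T$, and let $a,\tilde a$ be random laws with expected second moments at most $V$. Given them, let $z$ have the law of $tX+\sqrt t\,\xi$, with $X\sim a$ and $\xi\sim\mathcal N(0,1)$ independent. Then*
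$$
\mathbb E\,d_{\rm BL}(a^z,\tilde a^z)\le\eta+C_\eta\,\mathbb E\min\{1,|\mathrm{mean}(a^z)-\mathrm{mean}(\tilde a^z)|\}.
$$

*Proof.* For fixed $(a,\tilde a,t)$, let $\varphi_1$ and $\varphi_2$ be the expectations over $z$ on the left and right sides. Both are continuous under weak convergence. Indeed, $e^{xz-tx^2/2}$ and $xe^{xz-tx^2/2}$ are bounded and continuous in $x$, and Scheffé's lemma applies to the density of $z$.

If $\varphi_2=0$, the log Laplace transforms of $e^{-tx^2/2}a$ and $e^{-tx^2/2}\tilde a$ have the same derivative. Then $a=\tilde a$, so $\varphi_1=0$.

The triples with both second moments at most $4V/\eta$ form a compact set. On this set, therefore, $\varphi_1\le\eta/2+C_\eta\varphi_2$ for some $C_\eta$. Its complement has probability at most $\eta/2$. ∎

Use the construction in Section B.1(a), and let $i$ be uniform on $\{1,\dots,d\}$. Since $\|A\|^2+\|S\|^2=O(d)$, the second-moment hypothesis of Lemma 8 holds below with a fixed $V$.

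Choose $p\to0$ so slowly that $(K+W^2)/p=o(d)$. By (4) and (6), there is $t_0\in[1-p,1)$ with
$$
\|b_{t_0}\|^2+\|\mu_{t_0}-m_{t_0}(Y_{t_0})\|^2=o(d).\tag{10}
$$
Write $y^-=Y_{t_0}$ for the degraded data and $y^+_t=Y_{1+t}-Y_1$ for the fresh data. Let $\gamma_i$ be the $i$th signal marginal of the model's posterior given $Y_{t_0}=y^-$. Fix $\delta\in(0,1/2]$ and define
$$
\alpha_i=\mathrm{Law}(S_i\mid y,y^-,y_t^+),\qquad\tilde\alpha_i=\mathrm{Law}(S_i\mid y^-,y_t^+).
$$

**Step 1: $\alpha_i$ is close to $\tilde\alpha_i$.** Apply (A3) conditionally on $y^-$ and on $(y,y^-)$. Since the fresh data depend on these only through $S$,
$$
\int_0^{\delta/2}\big\|\mathbb E[S\mid y,y^-,y_t^+]-\mathbb E[S\mid y^-,y_t^+]\big\|^2dt=2I(y;y^+_{\delta/2}\mid y^-)\le2I(y;S\mid y^-).
$$
Compare the conditional law of $y$ with $\mathcal N(y^-,(1-t_0)I)$. By (A1) and (6),
$$
I(y;S\mid y^-)\le\tfrac12\int_{t_0}^1\|S+b_r\|^2dr\le p\|S\|^2+2K=o(d).
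$$
So we may choose $t\in[\delta/4,\delta/2]$ for which the integrand in the preceding display is $o(d)$.

Apply Lemma 8 with $z=y^+_{t,i}$. Take $a$ and $\tilde a$ to be the conditional laws defining $\alpha_i$ and $\tilde\alpha_i$, with this coordinate omitted from the conditioning. Then $a^z=\alpha_i$ and $\tilde a^z=\tilde\alpha_i$, so $\mathbb E\,d_{\rm BL}(\alpha_i,\tilde\alpha_i)\to0$.

**Step 2: $\tilde\alpha_i$ is close to $\gamma_i$.** We have $\mu_{t_0}=\mathbb E[A\mid y^-]$, and $(y^-,y_t^+)$ is a function of $Y_{[0,1+\delta/2]}$. Hence (5), (10) and $\|S-A\|^2=o(d)$ give
$$
\big\|\mathbb E[S\mid y^-,y_t^+]-m_{t_0}(y^-)\big\|^2\le C(\Delta_\delta+\delta v)+o(d).\tag{11}
$$

Now take $z=y_i^-$, with observation time $t_0$. Let $a=\mathrm{Law}(S_i\mid y^-_{-i},y_t^+)$, and let $\tilde a$ be the model's posterior marginal given $y^-_{-i}$. Then $\tilde a^z=\gamma_i$.

The conditional law of $z$ given $(S,y^-_{-i},y_t^+)$ does not depend on $y_t^+$. By (A2) and the one-dimensional Gaussian log-Sobolev inequality, its expected divergence from $\mathcal N(t_0S_i,t_0)$ is at most $\|b_{t_0}\|^2/(2d)=o(1)$.

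By Pinsker's inequality, replacing $z$ with an exact Gaussian observation therefore changes the joint law by $o(1)$ in total variation. Under the replaced law, the posterior of $S_i$ is $a^z$. It follows that $\mathbb E\,\mathrm{TV}(\tilde\alpha_i,a^z)\to0$. The second moments of these two measures are bounded in probability, so the difference of their means tends to zero in probability.

Apply Lemma 8 under the replaced law, with $\mathcal T=[1/2,1]$, and transfer its bounded expectations back to the original law. Using (11),
$$
\limsup_d\mathbb E\,d_{\rm BL}(\tilde\alpha_i,\gamma_i)\le\eta+C_\eta\limsup_d\{C(\Delta_\delta+\delta v)/d\}^{1/2},
$$
where $C_\eta$ does not depend on $\delta$.

**Step 3: conclusion.** We have $\hat\pi_{y,i}=\mathbb E[\alpha_i\mid y,y^-,i]$, and $\gamma_i$ is a function of $(y^-,i)$. By convexity,
$$
\mathbb E\,d_{\rm BL}(\hat\pi_{y,i},\gamma_i)\le\mathbb E\,d_{\rm BL}(\alpha_i,\gamma_i).
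$$
The left side does not depend on $\delta$. Combining Steps 1 and 2, then letting $\delta\to0$ and $\eta\to0$, shows that it tends to zero.

The same argument applies to the exact posterior with the same $t_0$, since the left side of (10) is then zero. The law of $(y,y^-)$ is the same in both constructions. Hence $\mathbb E\,d_{\rm BL}(\hat\pi_{y,i},\pi_{y,i})\to0$.

Finally, truncation at a level $k\ge1$ gives
$$
W_1(a,\tilde a)\le2k\,d_{\rm BL}(a,\tilde a)+k^{-1}\int x^2\,d(a+\tilde a).
$$
Letting $d\to\infty$ and then $k\to\infty$ completes the proof. ∎

### B.5 Proof of Theorem 4

We use a spiked tensor model. Discontinuous transitions in such models are well known (Lesieur et al., 2017), and we prove the properties we need directly.

**One block.** Let $\theta$ be uniform on the sphere of radius $\sqrt L$ in $\mathbb R^L$, and let $s(\theta)=\theta^{\otimes4}/L^{3/2}$. With $q=\langle x,\theta\rangle/L$, we have $\langle s(x),s(\theta)\rangle=Lq^4$. Thus $|s|^2=L$. The inequality $1-q^4\le4(1-q)$ shows that $s$ is 2-Lipschitz.

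For uniform $x$, the standard bounds on spherical caps are $\mathbb P(|q|\ge r)\le2e^{-Lr^2/2}$ and $\mathbb P(q\ge0.9)\ge e^{-CL}$. The first implies $\mathbb Ee^{Lq^2/4}\le3$.

Let $P_\beta$ be the law of $z=\beta s(\theta)+\xi$, and let $m_\beta(z)$ be the posterior mean of $s$. Define
$$
\Lambda_\beta(z)=\int e^{\beta\langle s(x),z\rangle-\beta^2L/2}\,\Pi(dx),\qquad f(\beta)=\mathbb E\log\Lambda_\beta(z)=\mathrm{KL}(P_\beta\|P_0).
$$
Since $f(\beta)=\beta^2L/2-I(\theta;z)$, (A3) gives
$$
\frac{df}{d(\beta^2)}=\tfrac12\|m_\beta\|^2,\tag{12}
$$
which is non-decreasing in $\beta$.

The expectation over $\xi$ of the integrand in $\Lambda_\beta$ is $e^{\beta^2Lq^4}$. Hence $f(1/2)\le\log3$. Restricting the integral to $q\ge0.9$ and applying Jensen's inequality gives
$$
f(\beta)\ge(0.9^4-\tfrac12)\beta^2L-CL.
$$
So there is a universal $\bar\beta$ such that, for large $L$, some $\beta_*\in[1/2,\bar\beta]$ has $f(\beta_*)=L^{3/4}$.

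The function $\log\Lambda_{\beta_*}$ is $\bar\beta\sqrt L$-Lipschitz in $\xi$. By rotation invariance, its conditional law does not depend on $\theta$. Gaussian concentration gives $\Lambda_{\beta_*}\ge e^{L^{3/4}/2}$ with probability tending to one.

The contribution to $\Lambda_{\beta_*}$ from $|q|\le1/(2\bar\beta)$ has expectation at most $3$. The posterior mass of that set therefore tends to zero. Since $\|m_{\beta_*}\|^2=\mathbb E\langle m_{\beta_*},s(\theta)\rangle$ is $L$ times the expected posterior mean of $q^4$, we obtain the first bound in
$$
\|m_{\beta_*}\|^2\ge cL,\qquad\|m_\beta\|^2\le\frac{2L^{3/4}}{\beta_*^2-\beta^2}\quad(\beta<\beta_*).\tag{13}
$$
The second bound follows from (12).

**A misleading approximation.** Let $\beta<\beta_*$. By (A4), both $P_\beta$ and $P_{\beta_*}$ are within $W_2$ distance $\sqrt{2L^{3/4}}$ of $P_0$. Couple $z\sim P_\beta$ and $z'\sim P_{\beta_*}$ so that $\|z-z'\|^2\le8L^{3/4}$.

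Given $z$, draw $z'$ from this coupling and output the posterior at $(\beta_*,z')$. Using $\mathbb E\langle m_{\beta_*}(z'),z'\rangle=\beta_*L$ and $|m_{\beta_*}|\le\sqrt L$, the gap satisfies
$$
\begin{aligned}
K&=\mathbb E\langle m_{\beta_*}(z'),\beta_*z'-\beta z\rangle-\tfrac12(\beta_*^2-\beta^2)L-f(\beta_*)+f(\beta)\\
&\le\tfrac12(\beta_*-\beta)^2L+CL^{7/8}.
\end{aligned}\tag{14}
$$

**Part (a).** Take $J$ independent blocks with signals $a_js(\theta_j)$, where $a_j=\beta_*e^{-j/J}$. Since $|\mathbb Es|^2=L\,\mathbb Eq^4=o(L)$, we have $v\asymp JL$.

The product of spheres has Ricci curvature $(L-2)/L\ge1/2$ for $L\ge4$. It therefore satisfies a log-Sobolev inequality with a universal constant. Condition 1 follows with $\sigma\le C$.

For each $\lambda\in[1,e]$, some block has effective amplitude $\beta=a_j\sqrt\lambda$ with $\log(\beta_*/\beta)\in[1/J,2/J]$. Use the approximation above on that block, and the exact posterior on the others. If $L$ is large enough in terms of $J$, then (13) and (14) give
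$$
\mathcal E\ge cL\ge c'v/J,\qquad K\le CL/J^2\le C'v/J^3.
$$

**Part (b).** Use one block with signal $a\,s(\theta)$. Independently of $\theta$, let $a=\beta_*$ with probability $1/L$, and $a=\beta_*/2$ otherwise. Then $v\asymp L$.

For $\lambda\le4$, convexity shows that the law of $\sqrt\lambda\,y$ has divergence at most $L^{3/4}+C$ from $P_0$. As in (12), the posterior mean then has expected squared norm $O(L^{3/4})$ for $\lambda\le3/2$. In particular, $\Delta_{1/2}(1)=O(L^{3/4})$.

At $\lambda=1$, couple $y$ with $z'\sim P_{\beta_*}$ so that $\|y-z'\|^2\le CL^{3/4}$. Output $a=\beta_*$ together with the posterior of $\theta$ at $(\beta_*,z')$. The calculation in (14) now gives $K\le\log L+CL^{7/8}$, while (13) gives $\mathcal E\ge cL$. ∎

### B.6 Proof of Theorem 5

Assume $K>0$, and let $N=n+m$. Let $P$ be the law of $(\theta,\mathcal D_N)$. Define $Q$ by drawing $\mathcal D_n$ from the model, $X$ from the approximation, and $m$ further observations with parameter $X$. Then $\mathrm{KL}(Q\|P)=K$, and $z=z_{1:N}$ has the same law under both measures.

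**A lower bound on predictive entropy.** By the chain rule conditional on $z$, both of the following are at most $K$:
$$
\mathbb E\,\mathrm{KL}\big(Q(X\in\cdot\mid z)\,\|\,\Pi\big),\qquad
\mathbb E\,\mathrm{KL}\Big(Q(y_{1:N}\in\cdot\mid X,z)\,\Big\|\,\bigotimes_k\mathrm{Bern}(s(X,z_k))\Big).
$$
Given $z$, use (A4) to couple the labels under $Q$ with conditionally independent labels generated from $X$. Then couple $X$ with $\theta\sim\Pi$ using the transport inequality, and couple their Bernoulli labels optimally. The expected fraction of disagreements between the labels under $Q$ and under $P$ is at most
$$
\sqrt{K/(2N)}+\sigma L_0\sqrt{2K/N}\le\eta.
$$
The vector of disagreements has entropy at most $Nh(\eta)$. Therefore
$$
\sum_{k<N}\ell_k=H_P(y_{1:N}\mid z)\le H_Q(y_{1:N}\mid z)+Nh(\eta).
$$

The first $n$ observations have the same law under $P$ and $Q$. By subadditivity of entropy,
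$$
H_Q(y_{1:N}\mid z)\le\sum_{k<n}\ell_k+m\,\mathbb Eh(\hat p),
$$
where predictive probabilities are evaluated at $z_{n+1}$ unless stated otherwise. Combining the last two displays gives
$$
\mathbb Eh(\hat p)\ge\ell_{n+m}-\frac Nm\,h(\eta).\tag{15}
$$

**An upper bound on predictive loss.** Apply the chain rule in the order $X,(z_1,y_1),(z_2,y_2),\dots$. There is $k\in\{n-m,\dots,n-1\}$ such that the conditional law of $(z_{k+1},y_{k+1})$ given $(X,\mathcal D_k)$ has expected divergence at most $K/m$ from a fresh observation with parameter $X$.

Let $g$ be $p_k$ clipped to $[\eta,1-\eta]$. Its log loss lies in $[0,\log(1/\eta)]$. Its expected loss on observation $k+1$ is at most $\ell_k+2\eta$, because $\mathcal D_n$ follows the model. By Pinsker's inequality, its expected loss on the fresh observation $n+1$ under $Q$ is at most
$$
\ell_k+2\eta+\log(1/\eta)\sqrt{K/(2m)}\le\ell_{n-m}+\frac{3n}{m}h(\eta).
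$$
Here we used $h(\eta)\ge\max\{\eta,\eta\log(1/\eta)\}$ for $\eta\le1/2$.

That expected loss equals $\mathbb Eh(\hat p)+\mathbb E\,\mathrm{KL}(\mathrm{Bern}(\hat p)\|\mathrm{Bern}(g))$. By (15) and Pinsker's inequality,
$$
2\,\mathbb E(\hat p-g)^2\le\ell_{n-m}-\ell_{n+m}+\frac{5n}{m}h(\eta).
$$
Finally, $|g-p_k|\le\eta$ and $2\,\mathbb E(p_n-p_k)^2\le\ell_k-\ell_n$. The triangle inequality completes the proof. ∎
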